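# ON THE ADMISSIBLE RATE OF CHANGE IN THE GRADIENT METHOD FOR CONCAVE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Uzawa [12] studied the Arrow-Hurwicz gradient method in which the variables and the multipliers change simultaneously at a fixed rate $\rho$. His Theorem 1 asserts that, for a strictly concave maximand and small $\rho$, the solution enters any prescribed neighborhood of the saddle-points. Bin, Notarnicola and Parisini [2] obtained geometric convergence to the saddle-point itself from any compact set of initial positions. They require a strongly concave maximand, unrestricted variables, a regular optimum with a unique multiplier, and a sufficiently small rate. The question taken up here is how large the rate may be.

Let the curvature of the maximand lie between $\mu>0$ and $L$, and let $\sigma$ be a Lipschitz constant of the restrictions. For linear equality restrictions, where no projection occurs, Alghunaim and Sayed [1, Corollary 1] prove convergence for a multiplier rate up to $\mu/(2\sigma^2)$ and a primal rate up to about $1/L$. This case is also treated in [3] and, by numerical certificates, in [13]. Inequalities are treated in [8, 10] by means of an augmented Lagrangian and rank conditions.

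We shall first show that the unmodified method, with nonlinear inequalities and both projections, converges geometrically to a saddle-point when

$$\rho<\min\left\{\frac{\mu}{\sigma^2},\ \frac{2}{L+2M}\right\}.$$

Here $M$ bounds the curvature that the restrictions contribute to the Lagrangian. The constants must be valid on a ball about a saddle-point whose radius is an explicit multiple of the initial error. No rank condition, uniqueness of multipliers or strict complementarity is needed. We then show that the bound $\mu/\sigma^2$ cannot be increased, and that for linear restrictions $\min\{\mu/\sigma^2,2/L\}$ is the exact threshold for convergence on all problems with these constants. Whether the coefficient of $M$ is best possible is left open. Finally we return to a maximand that is only strictly concave. Under Slater's condition we bound the limiting error in terms of $\rho$, and show that the bound has the right order for growth of power type. Throughout, the functions are defined on the whole space and have locally Lipschitz gradients, which is more than is asked in [12].

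## 2. The Problem and Its Saddle-Points

Let $X\subset\mathbb R^n$ be a non-empty closed convex polyhedron. In [12] it is the non-negative orthant, and in [2] it is $\mathbb R^n$.

PROBLEM A. *Maximize $f(x)$ over those $x\in X$ for which $g(x)=(g_1(x),\dots,g_m(x))\ge0$.*

We put $\varphi(x,u)=f(x)+u\cdot g(x)$ and $Z=X\times\mathbb R^m_+$, and always assume that

(a) *$f,g_1,\dots,g_m$ are concave and differentiable on $\mathbb R^n$, with gradients that are Lipschitz on bounded sets;*

(b) *$\varphi$ has a saddle-point $\bar z=(\bar x,\bar u)$ in $Z$.*

The saddle-points form a closed product set. In each theorem below, the concave function $\varphi(\cdot,\bar u)$ is strictly concave near $\bar x$, so that this set has the form $\{\bar x\}\times\bar U$. For $z=(x,u)$ we write

$$V(z)=|x-\bar x|^2+\operatorname{dist}(u,\bar U)^2 .$$

For a differentiable function $\psi$, let $D_\psi(y,x)=\psi(y)-\psi(x)-\nabla\psi(x)\cdot(y-x)$. Then

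$$D_\psi(y,x')=D_\psi(y,x)+D_\psi(x,x')+(\nabla\psi(x)-\nabla\psi(x'))\cdot(y-x).\tag{1}$$

We say that $\psi$ has *curvature in $[\ell_0,\ell]$* on a set if

$$\tfrac12\ell_0|y-x|^2\le D_\psi(y,x)\le\tfrac12\ell|y-x|^2$$

for all $x,y$ in that set. The first lemma is a local form of a standard inequality.

LEMMA 1. *Let $\psi$ have curvature in $[0,\ell]$ on a ball of radius $R\le\infty$. Let $x,x'$ lie in the concentric ball of radius $R/3$, and put $\xi=\nabla\psi(x)-\nabla\psi(x')$. Then $|\xi|\le\ell|x-x'|$, and*

$$\xi\cdot\zeta\le D_\psi(x,x')+\tfrac12\ell|\zeta|^2\qquad\text{for all }\zeta\in\mathbb R^n.\tag{2}$$

PROOF. If $|\zeta|\le|x-x'|$, then $y=x-\zeta$ lies in the larger ball, and (2) follows from (1) and $D_\psi(y,x')\ge0$. Taking $\zeta$ of length $|x-x'|$ in the direction of $\xi$ gives $|\xi|\le\ell|x-x'|$. If $\ell=0$, then $\xi=0$ and (2) is clear. Otherwise $\xi\cdot\zeta-\frac12\ell|\zeta|^2$ is largest at $\zeta=\xi/\ell$, a vector already covered, q.e.d.

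Let $P_Z$ be the projection onto $Z$, and put

$$F(z)=(-\varphi_x(x,u),\,g(x)),\qquad N_\rho(z)=z-P_Z(z-\rho F(z)).$$

For each $\rho>0$, the zeros of $N_\rho$ are the saddle-points. The second lemma is an error bound of the kind used by Robinson [11] and by Luo and Tseng [7]. Its last step is a comparison found in Gafni and Bertsekas [4].

LEMMA 2. *For every bounded $S\subset Z$ there is a constant $C$, independent of $\rho$, such that*

$$V(z)\le C\left(|x-\bar x|^2+\frac{|N_\rho(z)|^2}{\min\{1,\rho^2\}}\right)\qquad(z\in S).$$

PROOF. The map $u\mapsto F(\bar x,u)$ is affine, and $P_Z$ is piecewise affine. Hence $\mathbb R^m_+$ is a finite union of closed polyhedra on each of which $N_1(\bar x,\cdot)$ is affine.

By Hoffman's theorem [5], the distance to the solution set of a consistent finite system of linear inequalities is at most a constant times the violation. On a piece that meets $\bar U$, this gives $\operatorname{dist}(u,\bar U)\le C_1|N_1(\bar x,u)|$. On any other piece, $|N_1(\bar x,u)|$ is bounded away from zero for bounded $u$, so the same estimate holds for bounded $u$. By (a), we also have $|N_1(\bar x,u)|\le|N_1(z)|+C_2|x-\bar x|$ on $S$.

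It remains to compare $N_1$ with $N_\rho$. The vector $N_\rho/\rho-F$ is an outer normal to $Z$ at $z-N_\rho$. Monotonicity of normals gives $(N_\rho-\rho N_1)\cdot(N_1-N_\rho)\ge0$, whence

$$(|N_\rho|-\rho|N_1|)(|N_\rho|-|N_1|)\le0 .$$

Thus $|N_\rho|\ge\min\{1,\rho\}|N_1|$, q.e.d.

## 3. Convergence of the Gradient Method

The gradient method is the system

$$\text{(I)}\qquad\begin{cases}x_{t+1}=P_X\big(x_t+\rho\,\varphi_x(x_t,u_t)\big),\\ u_{t+1}=\max\{0,\ u_t-\rho\,g(x_t)\},\end{cases}$$

with $z_0=(x_0,u_0)\in Z$. Equivalently, $z_{t+1}=z_t-N_\rho(z_t)$.

Let $0<R\le\infty$, $0<\mu\le L$, $M\ge0$ and $\sigma>0$. In this section we assume that

(c) *there is a differentiable function $f^0$ such that, on the ball $|x-\bar x|\le R$:*

- *$-f^0$ has curvature in $[\mu,L]$;*
- *$f^0-\varphi(\cdot,u)$ has curvature in $[0,M]$ whenever $u\ge0$ and $|u-\bar u|\le R$;*
- *$g$ is Lipschitz with constant $\sigma$.*

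The principal choice is $f^0=f$. Then $M$ bounds the curvature of $-u\cdot g$, and $M=0$ for linear restrictions. If $f$ is strongly concave on bounded sets, this choice satisfies (c), with suitable constants, for every finite $R$.

THEOREM 1. *Let Problem A satisfy* (a), (b) *and* (c), *let*

$$0<\rho<\min\left\{\frac\mu{\sigma^2},\ \frac2{L+2M}\right\},\tag{3}$$

*and put $K=17/\sqrt{2-\rho\mu}$. If $|z_0-\bar z|\le R/(25K)$, then the solution of* (I) *satisfies*

$$|z_t-\bar z|\le K|z_0-\bar z|\qquad(t=0,1,2,\dots).\tag{4}$$

*Moreover, there are a saddle-point $z^*$ and constants $C$ and $\theta\in(0,1)$ such that $|z_t-z^*|\le C\theta^t$.*

The proof uses a modified squared distance that decreases along the solution. Cross terms between $x$ and $u$ appear in the Lyapunov functions of [2, 10]. Ours contains in addition the optimal value of the projection step, as does the forward-backward envelope of Patrinos and Bemporad [9]. Each projection will be tested against a neighboring iterate as well as against the saddle-point. This is the device underlying Zames-Falb multipliers; see [6, 13].

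We translate so that $\bar x=0$, and put

$$\delta=\rho\mu,\qquad\kappa=\rho\sigma,\qquad\alpha=\rho(L-\mu),\qquad\beta=\rho M,$$

$$\tau=1-\delta,\qquad b=2-\delta,\qquad a=b+1,\qquad c=b+2 .$$

Condition (3) becomes

$$\kappa^2<\delta,\qquad\alpha+2\beta<b.\tag{5}$$

In particular, $0<b<2$, $\kappa^2<2$, $b\delta=1-\tau^2$ and $b\tau\ge-\frac14$. Define

$$v_t=u_t-\bar u,\qquad p=-\rho\varphi_x(0,\bar u),\qquad q=\rho g(0),\qquad h(x)=\rho\,(g(0)-g(x)),$$

$$\psi(x)=\rho\,(\varphi(0,\bar u)-\varphi(x,\bar u))-p\cdot x-\tfrac12\delta|x|^2,\qquad\psi_t=\psi+v_t\cdot h,$$

$$\gamma_t=\nabla\psi_t(x_t),\qquad D_t(x)=D_{\psi_t}(x,x_t),\qquad d_t=x_{t+1}-\tau x_t .$$

Since $\bar z$ is a saddle-point, $p\cdot x\ge0$ for $x\in X$ and $q\cdot(u-\bar u)\ge0$ for $u\ge0$. The system (I) now reads

$$x_{t+1}=P_X(\tau x_t-\gamma_t-p),\qquad u_{t+1}=\max\{0,\ u_t+h(x_t)-q\}.$$

Consequently

$$(d_t+\gamma_t+p)\cdot(x_{t+1}-x)\le0\qquad(x\in X),\tag{6}$$

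$$(v_{t+1}-v_t-h(x_t)+q)\cdot(v_{t+1}-v)\le0\qquad(\bar u+v\ge0).\tag{7}$$

Since $\psi_t(0)=0$, we have for every $x$

$$\gamma_t\cdot x=\psi_t(x)-D_t(x)+D_t(0).\tag{8}$$

Let $\chi$ be $-\rho f^0-\frac12\delta|x|^2$, altered by an affine function so that $\chi(0)=0$ and $\nabla\chi(0)=0$. Write $\psi_t=\chi+\omega_t$. On the ball $|x|\le R$, condition (c) shows that $\chi$ has curvature in $[0,\alpha]$, and that $\omega_t$ has curvature in $[0,\beta]$ if $|v_t|\le R$. The function $\psi-\chi$ also has curvature in $[0,\beta]$, and it vanishes at $0$ together with its gradient. Hence $0\le\chi(x)\le\psi(x)\le\frac12b|x|^2$ on this ball.

The modified squared distance is

$$W_t=|x_t|^2+\tfrac b2|v_t|^2+\psi_t(x_t)-b\psi(x_t)+q\cdot v_t-\Big[\tfrac12|d_t|^2+\gamma_t\cdot d_t+p\cdot x_{t+1}\Big].\tag{9}$$

We compare it with $r_t=|z_t-\bar z|$.

LEMMA 3. *If $r_t\le R/3$, then*

$$r_{t+1}\le\tfrac52r_t,\qquad q\cdot v_{t+1}\le\tfrac34r_t^2,\qquad\tfrac b{11}r_t^2\le W_t-q\cdot v_t\le4r_t^2 .$$

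PROOF. The function $\psi+\frac12\delta|x|^2$ has curvature in $[0,2]$. Let $\xi$ be its gradient at $x_t$. Apply (2) to the pairs $(x_t,0)$ and $(0,x_t)$, with $\zeta=\xi/2$ and $\zeta=-\xi/2$, and add. This gives $\xi\cdot x_t\ge\frac12|\xi|^2$, that is, $|\tau x_t-\nabla\psi(x_t)|\le|x_t|$. Projections are non-expansive and $\bar z$ is a fixed point of (I). Therefore

$$|x_{t+1}|\le|x_t|+\kappa|v_t|,\qquad|v_{t+1}|\le|v_t|+\kappa|x_t|,$$

and $r_{t+1}\le(1+\kappa)r_t\le\frac52r_t$.

From (7) with $v=0$,

$$q\cdot v_{t+1}\le(v_t+h(x_t)-v_{t+1})\cdot v_{t+1}\le\tfrac14|v_t+h(x_t)|^2\le\tfrac14(1+\kappa^2)r_t^2\le\tfrac34r_t^2 .$$

The bracket in (9) is the minimum over $x\in X$ of $\frac12|x-\tau x_t|^2+\gamma_t\cdot(x-\tau x_t)+p\cdot x$. We bound it by the value at $x=0$ and use $\gamma_t\cdot x_t=\psi_t(x_t)+D_t(0)$. This gives

$$W_t-q\cdot v_t\ge(1-\tfrac12\tau^2)|x_t|^2+\tfrac b2|v_t|^2+b\,v_t\cdot h(x_t)+\tau D_t(0).$$

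Here $0\le D_t(0)\le\frac b2|x_t|^2$, so that $\tau D_t(0)\ge-\frac18|x_t|^2$. Also $b|h(x_t)|^2\le(1-\tau^2)|x_t|^2$. It follows that

$$W_t-q\cdot v_t\ge\tfrac38|x_t|^2+\tfrac b2|v_t+h(x_t)|^2 .$$

Since $br_t^2\le4|x_t|^2+2b|v_t+h(x_t)|^2$, the lower bound is proved.

For the upper bound, the bracket in (9) is at least $-\frac12|\gamma_t|^2$. By Lemma 1,

$$|\gamma_t|^2\le(b|x_t|+\kappa|v_t|)^2\le(b^2+2-b)r_t^2\le4r_t^2 .$$

Furthermore,

$$\psi_t(x_t)-b\psi(x_t)=v_t\cdot h(x_t)-\tau\psi(x_t)\le(\tfrac\kappa2+\tfrac18)r_t^2\le r_t^2 .$$

The first two terms of (9) sum to at most $r_t^2$, and the upper bound follows, q.e.d.

LEMMA 4. *There is $\eta>0$, depending only on $\delta,\kappa,\alpha,\beta$, such that $r_t\le R/25$ implies*

$$W_t-W_{t+1}\ge\eta\,\big(|x_t|^2+|u_{t+1}-u_t|^2\big).$$

PROOF. Put

$$s=v_{t+1}-v_t,\qquad w=x_{t+2}-bx_{t+1}+x_t,\qquad y=x_t-\frac wc,$$

and $e_j=2x_j-d_j=ax_j-x_{j+1}$. Then

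$$cy=e_t+e_{t+1}=ax_t+bx_{t+1}-x_{t+2}.\tag{10}$$

By Lemma 3, $r_{t+1}\le R/10$ and $r_{t+2}\le R/4$. Hence $|y|\le\frac34r_t+\frac12r_{t+1}+\frac12r_{t+2}\le R/3$, and Lemma 1 applies to any two of the points $0,x_t,x_{t+1},y$.

Add $b$ times (6) at $x=0$, (6) at $x=x_{t+2}$, $b$ times (7) at $v=0$, and (7) at $v=v_t$. Discard the non-negative terms $b\,p\cdot x_{t+1}$ and $b\,q\cdot v_{t+1}$. With the notation $\Delta[A_t]=A_{t+1}-A_t$, the result is

$$0\ge(d_t+\gamma_t)\cdot e_{t+1}+(s-h(x_t))\cdot(av_{t+1}-v_t)+\Delta[q\cdot v_t-p\cdot x_{t+1}].\tag{11}$$

We rewrite the right side by three identities. First, since $d_{t+1}-d_t=w-\delta x_t$ and $x_{t+1}-d_t=\tau x_t$,

$$\begin{aligned}d_t\cdot e_{t+1}-\Delta\big[|x_t|^2-\tfrac12|d_t|^2\big]&=\tfrac12|w-\delta x_t|^2+(1-\tau^2)|x_t|^2\\&=\tfrac{c\delta}2|y|^2+\tfrac bc|w|^2 .\end{aligned}\tag{12}$$

Second,

$$s\cdot(av_{t+1}-v_t)=\Delta\big[\tfrac b2|v_t|^2\big]+\tfrac c2|s|^2 .\tag{13}$$

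Third, by (10) and the definition of $\psi_t$,

$$\gamma_t\cdot e_{t+1}=\Delta[\gamma_t\cdot e_t]+c\,\gamma_t\cdot y+\gamma_{t+1}\cdot(ax_t-x_{t+1}-cy),$$

$$-h(x_t)\cdot(av_{t+1}-v_t)=-a\psi_{t+1}(x_t)+\psi_t(x_t)+b\psi(x_t).$$

Add these two equations, and expand the products with $y$, $x_t$, $x_{t+1}$ by (8). Using $\gamma_t\cdot e_t=2\psi_t(x_t)+2D_t(0)-\gamma_t\cdot d_t$ and $\psi_{t+1}(y)-\psi_t(y)=s\cdot h(y)$, we obtain

$$\gamma_t\cdot e_{t+1}-h(x_t)\cdot(av_{t+1}-v_t)=\Delta\big[\psi_t(x_t)-b\psi(x_t)-\gamma_t\cdot d_t\big]-c\,s\cdot h(y)+T,\tag{14}$$

where

$$T=bD_t(0)+b\psi(x_{t+1})+c\,\big(D_{t+1}(y)-D_t(y)\big)-aD_{t+1}(x_t).$$

The differences in (11)–(14) add up to $\Delta[W_t]$. Thus

$$W_t-W_{t+1}\ge\tfrac c2\big(|s|^2-2s\cdot h(y)+\delta|y|^2\big)+\tfrac bc|w|^2+T.\tag{15}$$

To estimate $T$, split $\psi_j=\chi+\omega_j$, and use $\psi\ge\chi$ and $D_{\omega_t}(0,x_t)\ge0$. Put $\xi_j=\nabla\chi(x_j)$, and apply (1) to $D_\chi(y,x_{t+1})-D_\chi(y,x_t)$. Then $T\ge T'+T''$, where

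$$T'=bD_\chi(0,x_t)+bD_\chi(x_{t+1},0)+D_\chi(x_t,x_{t+1})+(\xi_{t+1}-\xi_t)\cdot w,$$

$$T''=cD_{\omega_{t+1}}(y,x_{t+1})-aD_{\omega_{t+1}}(x_t,x_{t+1})-cD_{\omega_t}(y,x_t).$$

Apply (2) to the three terms $D_\chi$ in $T'$, with $\zeta=-w/c$, $-w/c$ and $2w/c$ respectively. Because $b+2=c$, the terms containing $\xi_t$ and $\xi_{t+1}$ cancel, and we are left with

$$T'\ge-\frac\alpha c|w|^2 .$$

For $T''$, write $\omega=\omega_{t+1}$. By (1), and then by (2) with $\zeta=aw/c$,

$$\begin{aligned}aD_\omega(x_t,x_{t+1})&=aD_\omega(x_t,y)+aD_\omega(y,x_{t+1})+\big(\nabla\omega(y)-\nabla\omega(x_{t+1})\big)\cdot\frac{aw}c\\&\le cD_\omega(y,x_{t+1})+\frac{\beta(a+a^2)}{2c^2}|w|^2 .\end{aligned}$$

Also $cD_{\omega_t}(y,x_t)\le\beta|w|^2/(2c)$. Since $a+1=c<4$, these estimates give

$$T''\ge-\frac\beta2|w|^2\ge-\frac{2\beta}c|w|^2 .$$

Substitution in (15) yields

$$W_t-W_{t+1}\ge\frac c2\big(|s|^2-2\kappa|s||y|+\delta|y|^2\big)+\frac{b-\alpha-2\beta}c|w|^2 .$$

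By (5), the right side is a positive definite quadratic form in $(|s|,|y|,|w|)$. Since $x_t=y+w/c$, the lemma follows, q.e.d.

PROOF OF THEOREM 1. By Lemma 3, (4) holds for $t=0,1$, and

$$W_1\le4r_1^2+\tfrac34r_0^2\le26r_0^2 .$$

Suppose that (4) holds up to some $t\ge1$. Then $r_1,\dots,r_t\le R/25$, so that $W_{t+1}\le W_1$ by Lemma 4. Since $r_{t+1}\le R/10$, Lemma 3 gives $r_{t+1}^2\le286r_0^2/b\le K^2r_0^2$. This proves (4).

Summing Lemma 4 and using $W_t\ge0$, we get

$$\sum_{t\ge1}\big(|x_t|^2+|u_{t+1}-u_t|^2\big)\le26r_0^2/\eta .$$

Lemma 2, applied to the bounded set of all iterates, bounds $V(z_t)$ by a constant times $|x_t|^2+|x_{t+1}|^2+|u_{t+1}-u_t|^2$. Hence

$$\sum_{t\ge1}V(z_t)\le C_3|z_0-\bar z|^2,\tag{16}$$

where $C_3$ depends only on $\rho$, $\eta$ and the constant of Lemma 2. In particular $V(z_t)\to0$.

Let $t$ be so large that $V(z_t)^{1/2}\le R/(50K)$, and let $\bar z'$ be the saddle-point nearest to $z_t$. Then $|\bar z'-\bar z|\le2R/25$. Therefore (c) holds at $\bar z'$ with radius $R/2$ and the same constants. We may thus apply (4) and (16) with $z_t$ as initial position and $\bar z'$ as saddle-point:

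$$|z_j-z_t|\le(K+1)V(z_t)^{1/2}\quad(j\ge t),\qquad\sum_{j>t}V(z_j)\le C_3V(z_t).$$

By the second inequality, the sums $\Sigma_t=\sum_{j\ge t}V(z_j)$ satisfy $\Sigma_{t+1}\le C_3\Sigma_t/(1+C_3)$ for all large $t$. So $V(z_t)$ tends to zero geometrically. By the first inequality, $z_t$ converges geometrically, and its limit is a saddle-point, q.e.d.

We note two consequences.

Suppose that $f$ is strongly concave on bounded sets, and let $r>0$ be arbitrary. Take $f^0=f$ and $R=425r$. Then (3) together with $\rho\le1/\mu$ ensures geometric convergence from every initial position within distance $r$ of $\bar z$.

Suppose instead that $f$ and $g$ are twice continuously differentiable, that the eigenvalues of $-\varphi_{xx}(\bar z)$ lie in $[\mu,L]$ with $\mu>0$, and that $\|g_x(\bar x)\|\le\sigma$. Take $f^0=\varphi(\cdot,\bar u)+\frac12\epsilon|x|^2$ with small $\epsilon>0$. For small $R$, condition (c) holds with the constants $\mu-2\epsilon$, $L$, $2\epsilon$, $\sigma+\epsilon$. Hence every $\rho<\min\{\mu/\sigma^2,2/L\}$ gives geometric convergence from initial positions sufficiently near $\bar z$.

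## 4. The Exact Bound for Linear Restrictions

For linear restrictions we may take $R=\infty$ and $M=0$. The bound (3) then turns out to be necessary as well.

THEOREM 2. *Let $0<\mu\le L$ and $\sigma>0$. Consider the feasible Problems A in which $-f$ has curvature in $[\mu,L]$ on $\mathbb R^n$ and $g(x)=g(0)-Bx$ with $\|B\|\le\sigma$. Put*

$$\rho^*=\min\{\mu/\sigma^2,\ 2/L\}.$$

(i) *If $0<\rho<\rho^*$, then for every such problem and every initial position, the solution of* (I) *converges geometrically to a saddle-point.*

(ii) *There is one such problem, with $X=\mathbb R^2_+$, a strictly feasible point and a unique saddle-point, for which, at every $\rho\ge\rho^*$, the solution fails to converge from almost every initial position.*

PROOF. A strongly concave function attains its maximum on a non-empty closed polyhedron, and Kuhn-Tucker multipliers exist because all restrictions are linear. So (b) holds. Condition (a) follows from Lemma 1, and (i) is Theorem 1 with $f^0=f$, $M=0$, $R=\infty$.

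For (ii), write $x=(x',x'')$ and take

$$f(x)=\sigma x'-\tfrac\mu2(x'-1)^2-\tfrac L2(x''-1)^2,\qquad g(x)=\sigma(1-x').$$

Then $g(0)>0$, and the only saddle-point is $x'=x''=u=1$. A convergent solution must tend to this point. Let $x_0'\ne1$ and $x_0''\ne1$.

Suppose $\rho L\ge2$. We have $x''_{t+1}=\max\{0,\,1+(1-\rho L)(x''_t-1)\}$. Thus $x''_t$ never equals $1$, and near $1$ its distance from $1$ does not decrease. The solution therefore does not converge.

Suppose $\rho L<2$ and $\rho\sigma^2\ge\mu$. At every step with $x'_{t+1}>0$ and $u_{t+1}>0$,

$$\begin{pmatrix}x'_{t+1}-1\\u_{t+1}-1\end{pmatrix}=\begin{pmatrix}1-\rho\mu&-\rho\sigma\\\rho\sigma&1\end{pmatrix}\begin{pmatrix}x'_t-1\\u_t-1\end{pmatrix}.$$

The matrix has trace in $(0,2)$ and determinant at least $1$. Its eigenvalues are therefore non-real, with modulus at least $1$. Convergence would require $(x'_t,u_t)=(1,1)$ from some time on. Since the matrix is invertible, the same equation would carry this equality back to $t=0$, contrary to $x_0'\neq1$, q.e.d.

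This example satisfies (c) for every $R$ and every $M\ge0$. So the bound (3) is also best possible for nonlinear restrictions whenever $\mu/\sigma^2\le2/(L+2M)$.

The multipliers may be given a rate $\rho'$ of their own. Replacing $g$ by $\lambda g$ and $u$ by $u/\lambda$, with $\lambda^2=\rho'/\rho$, reduces that system to (I). Hence it converges for all the problems of Theorem 2, from all initial positions, if and only if

$$\rho<2/L\qquad\text{and}\qquad\rho'<\mu/\sigma^2 .$$

## 5. Strictly Concave Programming

We now drop (c) and assume, as in [12], that

(d) *$f$ is strictly concave, and $g(x^0)>0$ for some $x^0\in X$.*

Then $\bar U$ is compact, since $\bar u\cdot g(x^0)\le f(\bar x)-f(x^0)$ for $\bar u\in\bar U$. Fix $r>0$. Let $\Omega$ be the ball $|x-\bar x|\le3r$, and let $\sigma>0$ be a Lipschitz constant of $g$ on $\Omega$. Put $\Gamma(x)=D_{-f}(x,\bar x)$ and

$$\varepsilon(\rho)=\max\big\{|x-\bar x|\ :\ x\in X\cap\Omega,\ \ \Gamma(x)\le5\rho\sigma^2|x-\bar x|^2\big\}.$$

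The function $\Gamma$ is continuous, and positive for $x\ne\bar x$. Hence $\varepsilon(\rho)\to0$ as $\rho\to0$.

THEOREM 3. *Let Problem A satisfy* (a), (b) *and* (d). *There are positive constants $\rho_0$, $\theta$, $C$, depending on the problem and on $r$ and $\sigma$, such that every solution of* (I) *with $0<\rho\le\rho_0$ and $V(z_0)\le r^2$ satisfies*

$$V(z_t)\le2(1-\theta\rho^2)^tV(z_0)+C\varepsilon(\rho)^2 .\tag{17}$$

*In particular, if $\Gamma(x)\ge c_0|x-\bar x|^\nu$ on $X\cap\Omega$, with $c_0>0$ and $\nu>2$, then*

$$\limsup_{t\to\infty}V(z_t)^{1/2}=O\big(\rho^{1/(\nu-2)}\big).$$

*For each $\nu>2$ this order is attained.*

PROOF. Let $\bar x=0$, and let $S$ be the compact set $\{z\in Z:V(z)\le4r^2\}$. Choose $\rho_0\le1$ so small that, for $\rho\le\rho_0$ and $z_t\in S$, we have $x_{t+1}\in\Omega$, $\kappa=\rho\sigma\le\frac14$, and $-\rho\varphi(\cdot,u_t)$ has curvature in $[0,\frac14]$ on $\Omega$. With $h$ as in Section 3, put

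$$E(z)=\min_{\bar u\in\bar U}\Big\{\tfrac12|x|^2+\tfrac12|u-\bar u|^2+(u-\bar u)\cdot h(x)\Big\}.$$

Then $\frac38V(z)\le E(z)\le\frac58V(z)$ whenever $x\in\Omega$.

Let $z_t\in S$, and let $\bar u$ attain the minimum in $E(z_t)$. We use the notation of Section 3 for this $\bar u$, with $\delta=0$. Thus $d_t=x_{t+1}-x_t$, $s=v_{t+1}-v_t$ and $\psi\ge\rho\Gamma$. Relations (6)–(8) do not depend on (c), and they give

$$(d_t+\gamma_t)\cdot x_{t+1}\le0,\qquad(s-h(x_t))\cdot v_{t+1}\le0,$$

$$\gamma_t\cdot x_{t+1}\ge\rho\Gamma(x_{t+1})+v_t\cdot h(x_{t+1})-\tfrac18|d_t|^2 .$$

We combine these with the identity

$$v_t\cdot h(x_{t+1})-v_{t+1}\cdot h(x_t)=\Delta[v_t\cdot h(x_t)]-s\cdot\big(h(x_t)+h(x_{t+1})\big)$$

to obtain

$$E(z_{t+1})-E(z_t)+\tfrac38|d_t|^2+\tfrac12|s|^2+\rho\Gamma(x_{t+1})\le\kappa|s|\,\big(2|x_{t+1}|+|d_t|\big).$$

The right side is at most $\frac38|s|^2+\frac18|d_t|^2+4\kappa^2|x_{t+1}|^2$. Considering separately the cases $|x|>\varepsilon(\rho)$ and $|x|\le\varepsilon(\rho)$, we see that

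$$4\kappa^2|x|^2-\rho\Gamma(x)\le5\kappa^2\varepsilon(\rho)^2-\kappa^2|x|^2\qquad(x\in X\cap\Omega).$$

Therefore

$$E(z_{t+1})\le E(z_t)-\tfrac18|z_{t+1}-z_t|^2-\kappa^2|x_{t+1}|^2+5\kappa^2\varepsilon(\rho)^2 .$$

By Lemma 2, $\rho^2V(z_t)$ is at most a constant times $\rho^2|x_{t+1}|^2+|z_{t+1}-z_t|^2$. Hence, for some $\theta\in(0,1)$ independent of $\rho$,

$$E(z_{t+1})\le(1-\theta\rho^2)E(z_t)+5\rho^2\sigma^2\varepsilon(\rho)^2 .$$

If $z_0,\dots,z_t\in S$, iteration gives (17) at time $t+1$ with $C=14\sigma^2/\theta$. Reduce $\rho_0$ so that $C\varepsilon(\rho_0)^2\le2r^2$. Then $z_{t+1}\in S$, and (17) follows for all $t$ by induction. Under the growth condition we have $\varepsilon(\rho)\le(5\rho\sigma^2/c_0)^{1/(\nu-2)}$, which gives the second assertion.

To see that the order is attained, take $X=[0,\infty)$ and

$$f(x)=x-|x-1|^\nu/\nu,\qquad g(x)=1-x .$$

The only saddle-point is $(1,1)$. Put $\xi=x_t-1$, $v=u_t-1$ and $\lambda=|\xi|^{\nu-2}\xi$. When the projections are inactive, one step takes $(\xi,v)$ to $(\xi-\rho(\lambda+v),\,v+\rho\xi)$, and

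$$V(z_{t+1})-V(z_t)=\rho^2\xi^2-2\rho|\xi|^\nu+\rho^2(\lambda+v)^2 .\tag{18}$$

Let $0<V(z_0)\le r^2$, and let $\rho$ be small. A point other than $(1,1)$ can be mapped to $(1,1)$ only if $\rho|\xi|^{\nu-2}=1+\rho^2$, which is impossible in $S$. So $V(z_t)>0$ for all $t$.

Whenever $V(z_t)^{1/2}\le(\rho/4)^{1/(\nu-2)}$, the projections are inactive, and (18) gives

$$V(z_{t+1})-V(z_t)\ge\rho^2\big(\tfrac12\xi^2+\tfrac12v^2-\lambda^2\big)\ge\tfrac14\rho^2V(z_t).$$

The solution cannot remain in that neighborhood. Hence $\limsup V(z_t)^{1/2}\ge(\rho/4)^{1/(\nu-2)}$, q.e.d.

This example shows that strict concavity cannot replace (c) in Theorem 1. It also shows why $V$ had to be modified. If $x_0=1$ and $u_0\ne1$, then (18) gives $V(z_1)=(1+\rho^2)V(z_0)$ for all small $\rho$. The monotone decrease of $V$ asserted in [12, Theorem 1] therefore does not hold in general.

## References

[1] S. A. Alghunaim and A. H. Sayed, Linear convergence of primal-dual gradient methods and their performance in distributed optimization, *Automatica* 117 (2020), 109003; arXiv:1904.01196.

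[2] M. Bin, I. Notarnicola and T. Parisini, Semiglobal exponential stability of the discrete-time Arrow-Hurwicz-Uzawa primal-dual algorithm for constrained optimization, *Mathematical Programming* 208 (2024), 629–660.

[3] S. S. Du and W. Hu, Linear convergence of the primal-dual gradient method for convex-concave saddle point problems without strong convexity, *Proc. AISTATS* (2019), 196–205.

[4] E. M. Gafni and D. P. Bertsekas, Two-metric projection methods for constrained optimization, *SIAM J. Control Optim.* 22 (1984), 936–964.

[5] A. J. Hoffman, On approximate solutions of systems of linear inequalities, *J. Res. Nat. Bur. Standards* 49 (1952), 263–265.

[6] L. Lessard, B. Recht and A. Packard, Analysis and design of optimization algorithms via integral quadratic constraints, *SIAM J. Optim.* 26 (2016), 57–95.

[7] Z.-Q. Luo and P. Tseng, Error bounds and convergence analysis of feasible descent methods: a general approach, *Ann. Oper. Res.* 46 (1993), 157–178.

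[8] M. Meng and X. Li, Aug-PDG: linear convergence of convex optimization with inequality constraints, arXiv:2011.08569.

[9] P. Patrinos and A. Bemporad, Proximal Newton methods for convex composite optimization, *Proc. IEEE Conference on Decision and Control* (2013).

[10] G. Qu and N. Li, On the exponential stability of primal-dual gradient dynamics, *IEEE Control Systems Letters* 3 (2019), 43–48.

[11] S. M. Robinson, Some continuity properties of polyhedral multifunctions, *Math. Programming Study* 14 (1981), 206–214.

[12] H. Uzawa, Iterative methods for concave programming, Chapter 10 of K. J. Arrow, L. Hurwicz and H. Uzawa, *Studies in Linear and Non-Linear Programming*, Stanford University Press, 1958.

[13] B. Van Scoy, J. W. Simpson-Porco and L. Lessard, Automated Lyapunov analysis of primal-dual optimization algorithms: an interpolation approach, arXiv:2309.11365.
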